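\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\Large\bf A Short Proof of the Threshold Structure\\
in a Non-Stationary Inventory-Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite-horizon control of a finite-buffer queue with
non-stationary Poisson arrivals and identical exponential servers, which can be
switched on and off freely. Each active server costs money at a time-dependent
rate, and each lost arrival incurs a fixed penalty. Cheng and Yao (2026) proved,
by means of Nagumo's invariance theorem, that a policy with a single
time-dependent threshold is optimal. We give a short and elementary proof. When
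the value function is interpolated linearly, running $u$ of the $K$ servers acts
as a deterministic step of length $u/K$. The Bellman operator then minimizes a
jointly convex function over a convex set, so it preserves convexity, and no case
analysis is needed. The arrival and cost rates need only be bounded and
measurable.
\end{abstract}

\section{Introduction}

Consider a queue with $K$ identical exponential servers and room for $N$ jobs,
operated during a finite interval $[0,T]$. Arrivals are Poisson with rate
$\lambda(t)$, and one that finds no room is lost at a cost $\pi>0$. Keeping a
server active costs $e(t)$ per unit time, while switching it on or off is free.
The problem is to choose the number of active servers so that the expected total
cost is smallest.

Cheng and Yao (2026) \cite{cy} use this system to model a battery-swapping
station for electric vehicles: jobs are depleted batteries, servers are chargers,
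and $e(t)$ follows the electricity tariff. Their main result
\cite[Theorem~1]{cy} gives an optimal policy that runs as many servers as
possible when the number of jobs is at or above a time-dependent threshold, and
none when it is below. Our purpose is to give a simpler proof of that theorem.

The substance of the theorem is that the value function is convex in the state.
We obtain this from one observation. If $\bar v$ is the linear interpolation of a
function $v$ on the integers, then for integer $i\ge1$ and $0\le u\le K$,
\begin{equation}
\label{eq:key}
u\,v(i-1)+(K-u)\,v(i)=K\,\bar v(i-u/K).
\end{equation}
The left side is the service term of the uniformized Bellman equation. The right
side makes sense for real $i$, and if $v$ is convex it is {\it jointly} convex in
the state and the action. The constraints $0\le u\le K$ and $u\le i$ are linear.
Hence minimizing over $u$ leaves a convex function of the state.

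\subsubsection*{Related Literature}

The proof of Cheng and Yao \cite[Appendices~A and~B]{cy} is the only one we know
for this model. It solves the HJB (Hamilton--Jacobi--Bellman) equations between
the jumps of $\lambda$ and $e$, and derives differential systems for the first
and second differences of the solution. It then checks a tangency condition on
three kinds of faces of a polyhedron, applies the theorem of Nagumo (1942)
\cite{nagumo}, and joins the intervals. Our set $\cC$ below is their polyhedron
with one constraint dropped, and our verification step is, like theirs, the
classical one.

The usual approach to stationary queues is to uniformize, as in Lippman (1975,
1976) \cite{lippman75,lippman76}, and to show that value iteration preserves a
closed convex class of functions; see Smith and McCardle (2002) \cite{smith} and
Koole (2006) \cite{koole}. We follow this scheme. For uniformization with
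time-dependent rates see van Dijk (1992) \cite{vandijk}, and for finite-horizon
optimality equations and their verification see Miller (1968) \cite{miller},
Pliska (1975) \cite{pliska}, and Wei and Chen (2014) \cite{wei}. A close
stationary counterpart of the theorem is due to Xia, Zhang, Li and Glynn (2018)
\cite{xia}, who treat on/off control of groups of servers with an infinite buffer
and a long-run average cost. They prove convexity by estimating first and second
differences of the value iterates. In our proof, \eqref{eq:key} takes the place
of such estimates.

The ingredients of that step are also known. Identity \eqref{eq:key} expresses
the stochastic linearity of a Bernoulli variable in its mean; see Shaked and
Shanthikumar (1988) \cite{shaked}. Numerical dynamic programming reads it in the
other direction, to replace a point off the grid by a mixture of grid points,
e.g., Yang (2018) \cite{yang}. That partial minimization preserves convexity is a
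textbook fact \cite[\S3.2.5]{boyd}. Our contribution is to notice that these two
facts together settle the multi-server problem.

\subsubsection*{Key Contributions}

\begin{itemize}
\item We give a self-contained proof of the threshold theorem
(Theorem~\ref{thm:threshold}). Its structural part is Lemma~\ref{lem:convex},
which takes a few lines. It requires no invariance theorem, no differential
equations for the marginal costs, and no distinction between active and inactive
states or between $i\le K$ and $i>K$.

\item Jumps of the rates need no separate treatment. The proof covers bounded
measurable $\lambda\ge0$ and bounded measurable $e$ of either sign, which
includes the positive, piecewise smooth rates of \cite{cy}.

\item Under the assumptions of \cite{cy}, the same argument recovers the strict
and quantitative convexity statements of their Lemmas~1 and~2
(Proposition~\ref{pro:strict}).
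\end{itemize}

In \S\ref{sec:control} we formulate the problem and establish first the
bang--bang structure and then the threshold structure. Strict convexity, which
the theorem does not need, is treated in \S\ref{sec:strict}, and
\S\ref{sec:conclusions} concludes. The two propositions are proved in the
appendices.

\section{Optimal Replenishment Control}
\label{sec:control}

\subsection{Model and Problem Formulation}
\label{sec:model}

Fix integers $N,K\ge1$ and real numbers $T,\pi>0$. Throughout,
$\lambda:[0,T]\to[0,\infty)$ and $e:[0,T]\to\mathbb R$ are bounded Borel
functions, and the time unit is chosen so that each server works at rate one.
Write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

The state $I(s)\in\cS:=\{0,\ldots,N\}$ is the number of jobs, or depleted units.
Starting from $I(t)=i$, it evolves by
\[
dI(s)=\mathbf 1_{\{I(s-)<N\}}\,dA(s)-dD(s),
\]
where the adapted counting processes $A$ and $D$ record arrivals and service
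completions and have no common jumps. An admissible control is a
non-anticipative (progressively measurable) process $u$ with
$u(s)\in\{0,\ldots,I(s)\wedge K\}$. Under it, $A$ and $D$ have intensities
$\lambda$ and $u$, which means that for every bounded predictable process $h$,
\begin{equation}
\label{eq:intensity}
\E\int_t^T h\,dA=\E\int_t^T h\lambda\,ds,
\qquad
\E\int_t^T h\,dD=\E\int_t^T hu\,ds .
\end{equation}
Every Borel feedback rule $u(s,j)\in\{0,\ldots,j\wedge K\}$ gives such a control.
Indeed, take the Poisson process $A$ and $K$ unit-rate Poisson clocks, all
independent, and count a ring of clock $k$ at time $s$ as a completion if
$k\le u(s,I(s-))$.

The cost of a control and the value function are
\[
J^u(t,i):=\E\int_t^T\bigl[e(s)u(s)+\pi\lambda(s)\mathbf 1_{\{I(s)=N\}}\bigr]ds,
\qquad
V(t,i):=\inf_u J^u(t,i).
\]

For a vector $v\in\mathbb R^{\cS}$, let $\bar v:[0,\infty)\to\mathbb R$
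interpolate $v$ linearly on $[0,N]$ and continue with slope $\pi$ beyond $N$.
Put
\[
\Delta_iv:=\bar v(i)-\bar v(i-1),\qquad i=1,\ldots,N+1 .
\]
Thus $\Delta_{N+1}v=\pi$, which accounts for a lost arrival. We also set
$\Delta_0v:=0$; this value is immaterial, since no server can run in state $0$.
For a function $w(t,i)$ we write $w_t:=w(t,\cdot)$. The marginal costs are
$\Delta_i(t):=\Delta_iV_t$.

\subsection{Bang--Bang Structure}

We uniformize at the rate $\gamma(t):=\lambda(t)+K$. Let
$p(t,s):=\exp\bigl(-\int_t^s\gamma(r)\,dr\bigr)$, so that
\begin{equation}
\label{eq:weights}
\int_t^T p(t,s)\gamma(s)\,ds=1-p(t,T).
\end{equation}
For $v\in\mathbb R^{\cS}$ and {\it real} $x\ge0$, define
\begin{equation}
\label{eq:H}
\begin{aligned}
G_tv(x)&:=\min_{0\le u\le x\wedge K}\bigl\{e(t)u+K\bar v(x-u/K)\bigr\},\\
H_tv(x)&:=\lambda(t)\,\bar v(x+1)+G_tv(x).
\end{aligned}
\end{equation}
Here $u$ is real too, and $x-u/K\ge0$ because $K\ge1$. At a state $x=i\in\cS$ we
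have $K\bar v(i-u/K)=Kv(i)-u\Delta_iv$, as in \eqref{eq:key}. This is affine in
$u$, and so
\begin{equation}
\label{eq:Hinteger}
H_tv(i)=\gamma(t)v(i)+\lambda(t)\Delta_{i+1}v
-(i\wedge K)\bigl(\Delta_iv-e(t)\bigr)^+,\qquad i\in\cS .
\end{equation}
Finally, for $w:[0,T]\times\cS\to\mathbb R$ continuous in time, let
\begin{equation}
\label{eq:Phi}
\Phi w(t,i):=\int_t^T p(t,s)\,H_sw_s(i)\,ds .
\end{equation}

\begin{pro}
\label{pro:bangbang}
The iterates $\Phi^n0$ converge uniformly to $V$, and $V=\Phi V$. The feedback
rule
\begin{equation}
\label{eq:policy}
u^*(t,i):=(i\wedge K)\,\mathbf 1_{\{\Delta_i(t)>e(t)\}}
\end{equation}
is optimal among all admissible controls, from every initial time and state.
\end{pro}

Intuitively, $\Phi$ conditions on the first arrival or ring of a clock after
time $t$, and a server is worth running when the marginal cost it removes exceeds
its price. The proof, in Appendix~\ref{app:bangbang}, is the standard contraction
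and verification argument. It makes no use of convexity.

\subsection{Threshold Structure}

Let
\[
\cC:=\bigl\{v\in\mathbb R^{\cS}:\ \Delta_1v\le\cdots\le\Delta_Nv\le\pi\bigr\}.
\]
This set is closed and convex, and it contains the zero vector. For $v\in\cC$,
the function $\bar v$ is convex and its slopes are at most $\pi$.

\begin{lem}
\label{lem:convex}
If $v\in\cC$ and $t\in[0,T]$, then $G_tv$ is convex on $[0,\infty)$, and the
restriction of $H_tv/\gamma(t)$ to $\cS$ belongs to $\cC$.
\end{lem}

\begin{proof}
The function $F(x,u):=e(t)u+K\bar v(x-u/K)$ is convex on the convex set
$\{(x,u):0\le u\le x\wedge K\}$. So if $u,u'$ are minimizers at $x,x'$ and
$\theta\in[0,1]$, then
\[
G_tv\bigl(\theta x+(1-\theta)x'\bigr)
\le F\bigl(\theta(x,u)+(1-\theta)(x',u')\bigr)
\le\theta\,G_tv(x)+(1-\theta)\,G_tv(x').
\]
Thus $G_tv$ is convex, and hence so is $H_tv$. Next, a minimizer at $x$ is
feasible at $x+1$, and $\bar v(y+1)\le\bar v(y)+\pi$ for all $y\ge0$. Therefore
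$H_tv(x+1)\le H_tv(x)+\gamma(t)\pi$.
\end{proof}

The theorem of Cheng and Yao now follows by averaging over time.

\begin{theorem}
\label{thm:threshold}
In the model of \S\ref{sec:model}, with $\lambda\ge0$ and $e$ bounded and Borel,
\begin{equation}
\label{eq:order}
\Delta_1(t)\le\cdots\le\Delta_N(t)\le\pi,\qquad t\in[0,T].
\end{equation}
Let $i_t^{\min}$ be the least $i\in\{1,\ldots,N\}$ with $\Delta_i(t)>e(t)$, or
$N+1$ if there is none. Then, for all $t\in[0,T]$ and $i\in\cS$, the optimal
policy \eqref{eq:policy} is given by
\[
u^*(t,i)=
\begin{cases}
i\wedge K,& i\ge i_t^{\min},\\
0,& i<i_t^{\min}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose $w$ is continuous and $w_s\in\cC$ for all $s$. By \eqref{eq:weights} and
\eqref{eq:Phi}, the vector $(\Phi w)_t$ is an average of the vectors
$H_sw_s/\gamma(s)$, with weights $p(t,s)\gamma(s)\,ds$, and of the zero vector,
with weight $p(t,T)$. These all lie in $\cC$ by Lemma~\ref{lem:convex}, so
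$(\Phi w)_t\in\cC$. By induction every $\Phi^n0$ takes its values in $\cC$, and
by Proposition~\ref{pro:bangbang} so does the limit $V$. This is
\eqref{eq:order}. Consequently, for $1\le i\le N$, we have $\Delta_i(t)>e(t)$
exactly when $i\ge i_t^{\min}$.
\end{proof}

\section{Strict Convexity of the Value Function}
\label{sec:strict}

Cheng and Yao also bound the gaps in \eqref{eq:order} from below, in order to
study how the threshold moves over time. Their bound can be read off the equation
$V=\Phi V$. Let $\Lambda(t,s):=\int_t^s\lambda(r)\,dr$ and
$\delta_i(t):=\Delta_i(t)-\Delta_{i-1}(t)$, so that
$\delta_{N+1}(t)=\pi-\Delta_N(t)$.

\begin{pro}
\label{pro:strict}
Under the assumptions of Theorem~\ref{thm:threshold}, and with $0^0:=1$,
\begin{equation}
\label{eq:gap}
\delta_i(t)\ge\pi\,p(t,T)\,\frac{\Lambda(t,T)^{N+1-i}}{(N+1-i)!},
\qquad i=2,\ldots,N+1,\quad t\in[0,T].
\end{equation}
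In particular, all inequalities in \eqref{eq:order} are strict when
$\Lambda(t,T)>0$. If moreover $e\ge0$, then $\Delta_1(t)\ge0$ for all $t$.
\end{pro}

The reason is that $\bar V_t$ has a kink at $N$, and each arrival passes some of
that curvature one state down, while the service term contributes no negative
curvature. Since $p(t,T)=\exp\bigl(-\Lambda(t,T)-K(T-t)\bigr)$, the bound
\eqref{eq:gap} for $i\le N$ is exactly that of \cite[Lemma~2]{cy}. The proof is
in Appendix~\ref{app:strict}.

\section{Conclusions}
\label{sec:conclusions}

After interpolation, the threshold theorem rests on two features of the
constraint $0\le u\le x\wedge K$: it defines a convex set, and it loosens as $x$
grows. Time enters only through the average \eqref{eq:Phi}, which is why
non-stationarity and jumps in the rates cause no difficulty. The argument does
rely on a one-dimensional state, and we make no claim about the phase-type model
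of \cite[\S5]{cy}.

\appendix

\section{Proof of Proposition \ref{pro:bangbang}}
\label{app:bangbang}

\begin{proof}
For continuous $w$, the function $s\mapsto H_sw_s(i)$ is bounded and Borel by
\eqref{eq:Hinteger}. Hence
\[
\Phi w(t,i)=p(0,t)^{-1}\int_t^Tp(0,s)\,H_sw_s(i)\,ds
\]
is Lipschitz in $t$. Let $\|\cdot\|$ denote the supremum norm. Since
$|\bar v-\bar z|\le\|v-z\|$ on $[0,\infty)$, definition \eqref{eq:H} gives
$|H_sv-H_sz|\le\gamma(s)\|v-z\|$. By \eqref{eq:weights}, $\Phi$ is therefore a
contraction on the continuous functions, with modulus at most $1-p(0,T)<1$. So
$\Phi^n0$ converges uniformly to a fixed point $W$, which is Lipschitz in $t$ and
has $W_T=0$. Write $d_j(s):=\Delta_jW_s$. Differentiating $W=\Phi W$ gives
$\dot W(s,j)=\gamma(s)W(s,j)-H_sW_s(j)$ for almost every $s$. By
\eqref{eq:Hinteger}, this is the HJB equation
\begin{equation}
\label{eq:hjb}
\dot W(s,j)+\lambda(s)d_{j+1}(s)=(j\wedge K)\bigl(d_j(s)-e(s)\bigr)^+,
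\qquad j\in\cS .
\end{equation}

Now let $u$ be admissible, with $I(t)=i$. Almost every path has finitely many
jumps. Adding the changes of $W(s,I(s))$ between and at these jumps, we get
\[
-W(t,i)=\int_t^T\dot W(s,I(s))\,ds
+\int_t^T\mathbf 1_{\{I(s-)<N\}}d_{I(s-)+1}(s)\,dA(s)
-\int_t^T d_{I(s-)}(s)\,dD(s).
\]
Take expectations using \eqref{eq:intensity}, noting that $I(s-)=I(s)$ for almost
every $s$, and add $J^u(t,i)$ to both sides. Because $d_{N+1}=\pi$, the penalty
supplies the missing arrival term in state $N$. With the argument $s$ suppressed,
and then by \eqref{eq:hjb},
\begin{align*}
J^u(t,i)-W(t,i)
&=\E\int_t^T\bigl[\dot W(\cdot,I)+\lambda\,d_{I+1}-u\,(d_I-e)\bigr]ds\\
&=\E\int_t^T\bigl[(I\wedge K)(d_I-e)^+-u\,(d_I-e)\bigr]ds .
\end{align*}
The last integrand is nonnegative, since $0\le u\le I\wedge K$. It vanishes under
the Borel feedback rule $u(s,j)=(j\wedge K)\mathbf 1_{\{d_j(s)>e(s)\}}$. Hence
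$W=V$, and this rule, which is then \eqref{eq:policy}, is optimal.
\end{proof}

\section{Proof of Proposition \ref{pro:strict}}
\label{app:strict}

\begin{proof}
By Theorem~\ref{thm:threshold}, Lemma~\ref{lem:convex} applies to every $V_s$.
Together with $V=\Phi V$ and \eqref{eq:weights}, it gives
$\Delta_N(t)\le\pi\bigl(1-p(t,T)\bigr)$, which is \eqref{eq:gap} for $i=N+1$.

Let $2\le i\le N$, and assume \eqref{eq:gap} for $i+1$. Take the second
difference of $V=\Phi V$ over the states $i-2,i-1,i$. The contribution of
$G_sV_s$ is nonnegative, as this function is convex. Since
$p(t,s)p(s,T)=p(t,T)$, we obtain
\begin{align*}
\delta_i(t)&\ge\int_t^Tp(t,s)\lambda(s)\delta_{i+1}(s)\,ds\\
&\ge\pi\,p(t,T)\int_t^T\lambda(s)\frac{\Lambda(s,T)^{N-i}}{(N-i)!}\,ds
=\pi\,p(t,T)\frac{\Lambda(t,T)^{N+1-i}}{(N+1-i)!}.
\end{align*}
This proves \eqref{eq:gap} by downward induction.

Finally, let $e\ge0$. If $v\in\cC$ and $\Delta_1v\ge0$, then \eqref{eq:Hinteger}
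gives
\[
H_sv(1)-H_sv(0)=\lambda(s)\Delta_2v+K\Delta_1v-\bigl(\Delta_1v-e(s)\bigr)^+\ge0 .
\]
The iterates $\Phi^n0$ take their values in $\cC$, so by induction
$\Delta_1(\Phi^n0)_t\ge0$ for all $n$ and $t$. Letting $n\to\infty$ gives
$\Delta_1(t)\ge0$.
\end{proof}

\end{document}
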